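# THE OPTIMAL LABEL COST OF LEARNING PROXY COMBINATIONS FOR CERTIFIED CORPUS DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheap proxy scores can help decide whether the mean label of a corpus exceeds a threshold, but their combination must be learned from paid labels. The analysis of Foveal Search charges this learning an excess variance of order $r\log N$, for proxy rank $r$ and corpus size $N$. We remove the dependence on corpus size. At any stopping time $T$, a new learner has excess of order $r+r\log(1+\sigma_*^2\mathbb E[T]/r)$, where $\sigma_*^2$ is the best residual variance. This order is optimal. If $\sigma_*$ is unknown, one additive $\log\log\mathbb E[T]$ term is paid. We then determine the minimax expected label cost under uniform acquisition, up to absolute constants. With margin $d$, error level $\delta$, $m$ proxies and coefficient radius $R$, learning contributes $\sqrt{k\log(1/\delta)}/d$ labels, where $k=\min\{r,R^2\log(2+m/R^2)\}$. The lower bound covers all procedures that sample uniformly, whether or not they use betting.

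## 1 INTRODUCTION

Many evaluations ask a single question about a corpus: does the fraction of acceptable items exceed a threshold? Reference judgments are expensive, whereas scores from smaller models can be computed for every item. Prediction-powered inference uses such scores without assuming that they are accurate (Angelopoulos et al., 2023). When there are several scores, the reference labels must also determine how to combine them.

Foveal Search (Anonymous, n.d.) accounts for this cost in a sequential test. Its Theorem 1 bounds the cumulative evidence variance at any stopping time by

$$\mathbb E\sum_{t\le T}v_t\le\sigma_*^2\,\mathbb E[T]+B_N,\qquad B_N\le\frac{1+r\lceil\log_2N\rceil}{4}.\tag{1}$$

Its Theorem 3 converts (1) into a bound on expected label cost. The allowance $B_N$ is of order $r\log N$ for $r\ge2$, even if the test stops early or some combination predicts every label. How much of this charge is necessary?

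We answer this question for both the variance and the label cost. Theorem 1 replaces $B_N$ by an allowance that does not depend on $N$ and adapts to the residual variance. Proposition 2 shows that its rank-dependent order is optimal. Theorem 2 gives the resulting cost bound, and Theorem 3 proves a matching lower bound for all uniformly sampling procedures.

The main device is a ridge penalty built from a D-optimal design with capped weights. An uncapped design controls the leverage of every item, but may concentrate on the few items that the best combination fits badly. Uniform weights avoid this problem but leave leverage uncontrolled. A cap set by the residual variance controls both effects.

## 2 Problem Formulation

We use the model of Anonymous (n.d.). Item $i\in E=\{1,\dots,N\}$ has a hidden label $y_i\in\{0,1\}$ and known proxies $z_i\in[0,1]^m$. The target is $\mathbf 1\{\mu>\tau\}$, where $\mu=N^{-1}\sum_iy_i$ and $\tau\in(0,1)$.

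A procedure sees the proxy table and reads labels in a uniformly random order $I_1,I_2,\dots$. It stops after $T\le N$ labels and returns a verdict. It is *$\delta$-correct* if its error probability is at most $\delta$ on every label–proxy table. We write $\bar T=\mathbb E[T]$ and $L=\log(1/\delta)$.

Let $x_i=z_i-N^{-1}\sum_jz_j$, let $r=\operatorname{rank}(\sum_ix_ix_i^\top)$, and put $q=r+1$. For a radius $R\ge1$, define

$$\sigma_*^2=\min_{\|\beta\|_1\le R}\operatorname{Var}_E(y_i-\beta^\top z_i)\le\tfrac14 .$$

Here $\operatorname{Var}_U$ denotes variance under the uniform distribution on $U$. For a minimizer $\beta_*$, the fit $f_i=\mu+\beta_*^\top x_i$ has mean squared error $\sigma_*^2$.

Before query $t$, the history is $\mathcal F_{t-1}$ and the unread set is $U_t$. Set $n_t=|U_t|$ and $\omega_t=(n_t/N)^2$. Arithmetic is exact throughout. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

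## 3 Capped-Design Search

We keep the residual correction of Foveal Search and replace its learner. The new predictor aggregates two families of experts, one adapted to low rank and one to the $\ell_1$ constraint.

### 3.1 Learning Proxy Combinations

**Capped-design experts.** Choose a basis for the span of the constant function and the proxy columns, and let $\phi_i\in\mathbb R^q$ list its values at item $i$. For a scale $s>0$, let $\nu$ maximize

$$\log\det\Big(\sum_i\nu_i\phi_i\phi_i^\top\Big)-\sum_i\nu_i\qquad\text{subject to}\qquad0\le\nu_i\le\frac{q}{s^2N}.\tag{2}$$

This concave program uses no labels. Define

$$F_t(\theta)=\sum_i\nu_i(\theta^\top\phi_i-\tfrac12)^2+\sum_{t'\le t}\omega_{t'}(y_{I_{t'}}-\theta^\top\phi_{I_{t'}})^2.\tag{3}$$

At query $t$, the expert takes $\theta_t=\arg\min F_{t-1}$ and predicts $\theta_t^\top\phi_i$, clipped to $[0,1]$. We use the scales $s_j^2=2^{-j}$ for $0\le j\le J=\lceil\log_2N\rceil$.

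**$\ell_1$ experts.** Consider the $4m$ functions $\psi_v(i)=\alpha\pm Rx_{ij}$, with $\alpha\in\{0,1\}$ and $j\le m$. Their convex hull contains $f$. Set $\kappa=\lceil R^2\rceil$ and $B=\log(4+8m/\kappa)$.

There is one expert for each vector of nonnegative integers $(a_v)$ with sum at most $\kappa$. It runs AdaHedge (de Rooij et al., 2014) on the functions $\psi_v$, starting from weights proportional to $a_v/\kappa+1/(4m)$, and clips its prediction to $[0,1]$. Appendix A.2 gives the update. Its guarantee involves

$$\Gamma=1+(1+2R)\sqrt{B+4},\qquad K_1=\Gamma^2+2\log\Big[2\binom{4m+\kappa}{\kappa}\Big]\lesssim R^2\log\Big(2+\frac m{R^2}\Big).\tag{4}$$

**Aggregation.** Each family receives prior mass $1/2$. This mass is uniform over the $\ell_1$ experts and proportional to $1/((j+1)(j+2))$ over the scales $s_j$. The predictor $g_t:E\to[0,1]$ is a weighted average of the experts. An expert with prior mass $\pi$ and predictions $g'_{t'}$ has weight proportional to

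$$\pi\exp\Big\{-\tfrac12\sum_{t'<t}\omega_{t'}\big(y_{I_{t'}}-g'_{t'}(I_{t'})\big)^2\Big\}.$$

### 3.2 Constructing Decision Evidence

Let $Y_t=\sum_{t'<t}y_{I_{t'}}$ and $b_t=(N\tau-Y_t)/n_t$. Let $\bar g_t$ be the mean of $g_t$ on $U_t$. The correction

$$D_t=\frac{n_t}N\{y_{I_t}-g_t(I_t)+\bar g_t-b_t\}$$

satisfies

$$\mathbb E[D_t\mid\mathcal F_{t-1}]=\mu-\tau,\qquad v_t:=\operatorname{Var}(D_t\mid\mathcal F_{t-1})=\omega_t\operatorname{Var}_{U_t}(y_i-g_t(i)).\tag{5}$$

For linear $g_t$, these are the correction and variance in (1).

For $0\le l\le J$, take the betting fraction $\lambda_l=1/(2+2^l)$ and a probability weight $p_l\propto1/((l+1)(l+2))$. Set

$$E_{l,t}^\pm=\prod_{t'\le t}(1\pm\lambda_lD_{t'}),\qquad M_t^\pm=\sum_lp_lE_{l,t}^\pm .$$

**Algorithm 1 (Capped-Design Search).** For $t=1,2,\dots$:

1. Return $1$ if $Y_t>N\tau$. Return $0$ if $Y_t+n_t\le N\tau$.
2. Return $1$ if $M^+_{t-1}\ge2/\delta$. Otherwise return $0$ if $M^-_{t-1}\ge2/\delta$.
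3. Form $g_t$, acquire $y_{I_t}$, and update the evidence and the experts.

## 4 Theoretical Analysis

We establish validity, bound the calibration cost, convert it into labels, and prove optimality. The longer proofs are in Appendices A–C.

### 4.1 Decision Correctness

**Proposition 1 (Validity).** *For any predictable $g_t:E\to[0,1]$, Algorithm 1 is $\delta$-correct and $1\le T\le N$.*

*Proof.* Step 1 is exact and applies at the latest when all labels have been read. Neither stopping rule applies at $t=1$. Whenever a query is made, $b_t\in[0,1)$, so $|D_t|\le2$ and every betting factor lies in $(0,2)$. By (5), the stopped mixture that favors the wrong verdict is a nonnegative supermartingale starting at one. Ville's inequality bounds its crossing probability by $\delta/2$. ∎

### 4.2 Calibration at a Data-Dependent Stop

For $x\ge1$, let $P(x)=4\log(3+3\log x)$. This term pays for learning the scale $s$.

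**Theorem 1 (Calibration independent of corpus size).** *For every table and every stopping time $1\le T\le N$, the learner of Section 3.1 satisfies*

$$\boxed{\mathbb E\sum_{t\le T}v_t\le\sigma_*^2\bar T+\min\Big\{q\Big[4+\log\Big(1+\frac{\sigma_*^2\bar T}q\Big)\Big]+P(\bar T),\ \ 2\sigma_*\sqrt{K_1\bar T}+K_1\Big\}.}\tag{6}$$

*If a positive number $u\ge\sigma_*^2$ is supplied, the single capped-design expert with $s^2=4u$ satisfies*

$$\mathbb E\sum_{t\le T}v_t\le\sigma_*^2\bar T+q\big[4+\log(1+u\bar T/q)\big].\tag{7}$$

*The first bound in (6), and (7), also hold when $\sigma_*^2$ is the residual variance of unconstrained least squares.*

The logarithm that multiplies the rank now measures the oracle's accumulated variance per dimension. It is bounded as long as $\sigma_*^2\bar T\lesssim q$. The second bound in (6) does not involve the rank. For example, if $R=1$ and one proxy equals the label, the allowance is $O(\log 2m)$, even when the rank is $m$.

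**Proposition 2 (Optimality of the allowance).** *Fix integers $n\ge r\ge1$, let $0\le\sigma\le1/2$, and take $m=r\le R$. For all sufficiently large $N$ and every rule for choosing predictable $g_t$, some table of rank at most $r$ has $\sigma_*\le\sigma$ and*

$$\mathbb E\sum_{t\le n}v_t\ge\sigma_*^2n+\frac r{50}\big[1+\log(1+\sigma^2n/r)\big].$$

Thus (7) has the optimal order. The first bound in (6) has the same order, up to the additive term $P(\bar T)$.

### 4.3 Expected Verification Cost

**Theorem 2 (Expected cost).** *Let $\sigma_*\le\sigma\le1/2$ and $0<d\le|\mu-\tau|$. Define*

$$K=\min\{4q+P(1/d),K_1\},\qquad A=\log\frac4\delta+2\log\Big(5+\log_2\frac{\sqrt K}d\Big).$$

*Algorithm 1, which knows neither $\sigma$ nor $d$, satisfies*

$$\boxed{\mathbb E[T]\le\min\Big\{N,\ \frac{9\sigma^2A}{4d^2}+\frac{7A+3\sqrt{AK}}d\Big\}.}\tag{8}$$

*If $\sigma$ and $d$ are supplied, a tuned version satisfies (8) with $A=\log(4/\delta)$ and $K=\min\{4q,K_1\}$. It remains $\delta$-correct on all tables.*

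For comparison, the bound in Theorem 3 of Anonymous (n.d.) is the smaller of $N$ and

$$\frac{A'+\lambda^2B_N}{\lambda d-\lambda^2(d^2+\sigma_*^2)},\qquad A'\ge L,\quad\lambda(1+R)<\tfrac12,$$

where $d=|\mu-\tau|$ and the denominator must be positive. For every admissible $\lambda$, this ratio is at least

$$\max\Big\{\frac{4\sigma_*^2L}{d^2},\ \frac{2(1+R)L}d,\ \frac{2\sqrt{LB_N}}d\Big\}.$$

The definition of $B_N$ in that paper gives $B_N\ge(r-1)\lfloor\log_2N\rfloor/8$. The tuned bound (8) therefore improves all three terms. It lowers the coefficient of $\sigma_*^2L/d^2$ from $4$ to $9/4$, removes the factor $R$, and replaces $r\log N$ by $\min\{r,R^2\log(2+m/R^2)\}$. Our lower-order constants are larger, so the earlier bounds can still be numerically smaller on small problems.

### 4.4 Minimax Verification Cost

Let $\mathcal P$ consist of the tables with $N$ items, $m$ proxies, rank at most $r$, $\sigma_*\le\sigma$, and $|\mu-\tau|\ge d$. Let $\mathcal C^*$ be the infimum of $\sup_{\mathcal P}\mathbb E[T]$ over all $\delta$-correct procedures, including randomized ones.

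**Theorem 3 (Minimax label cost).** *Put $\tau_0=\min\{\tau,1-\tau\}$. Suppose that $1\le r\le m$, $R\ge1$, $0\le\sigma\le1/2$, $\delta\le1/8$, and $1/N\le d\le\tau_0/24$. Then*

$$\boxed{\mathcal C^*\asymp\min\Big\{N,\ \frac{\tau_0L}{d^2},\ \frac{\sigma^2L}{d^2}+\frac Ld+\frac{\sqrt{kL}}d\Big\},\qquad k=\min\Big\{r,\ R^2\log\Big(2+\frac m{R^2}\Big)\Big\}.}\tag{9}$$

The three entries correspond to a census, a test without proxies, and a test with learned proxies. In the last entry, the first two terms are necessary even if the best combination is known. The third term is the cost of learning it. Hence learning leaves the order of that entry unchanged exactly when $k\lesssim L(1+\sigma^2/d)^2$.

## 5 Related Work

**Prediction-assisted estimation.** Zhang et al. (2019) study regression adjustment of a mean with a growing number of covariates. MultiPPI allocates a fixed budget among predictors and is minimax optimal when their joint covariance with the label is known (Cowen-Breen et al., 2026). These results concern estimation at a prescribed budget. Theorem 3 concerns sequential certification with an unknown label–proxy relationship.

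**Sequential inference.** The closest work is Anonymous (n.d.). We take from it the problem, the centered correction, and the plan of turning a stopped variance bound into a cost bound. Betting without replacement is developed by Waudby-Smith and Ramdas (2024), and Shekhar et al. (2023) add a learned control variate. Zhou et al. (2026) obtain first-order optimality as $\delta\to0$ among tests based on a fixed judge's corrected estimates, with nonuniform designs. The learning term in (9) is of lower order in that limit. Our lower bound applies the standard change-of-measure method (Kaufmann et al., 2016) to random block labelings.

**Online regression.** With a known design, regret of order $q+q\log(1+T/q)$ is attainable against all linear predictors (Gaillard et al., 2019; see also Qian et al., 2024). That bound does not improve when the residuals are small. Orabona et al. (2012) obtain regret logarithmic in the comparator's loss, with dependence on the norms of the features and the comparator. We borrow their loss-weighted determinant argument. The capped design removes the norm dependence in our setting.

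D-optimal designs and their bounded-weight versions are classical (Kiefer and Wolfowitz, 1960; Wynn, 1977). Aggregation over ridge scales appears in Mayo et al. (2022). Small-loss bounds on $\ell_1$ balls with complexity $R^2\log 2m$ are due to Kivinen and Warmuth (1997) and Gerchinovitz and Yu (2014). The second bound in (6) adapts their argument, using a Maurey-type discretization of the prior to reach the logarithm needed in (9).

## 6 Conclusion

The cost of calibrating proxies need not grow with the corpus. A capped design gives a stopped variance allowance of optimal order, and the resulting test attains the minimax label cost once its scale and betting fraction are tuned. Without tuning, our bounds contain iterated logarithms, whose necessity we have not established. The lower bounds assume uniform acquisition. The $\ell_1$ family has polynomial size only for fixed $R$, and we have not evaluated the method empirically.

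## REFERENCES

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.

Anonymous. Foveal Search: Learning proxy combinations for certified corpus decisions. Research manuscript, n.d.

C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. *ICLR*, 2026.

S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.

P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*, 2019.

S. Gerchinovitz and J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. *Theoretical Computer Science*, 2014.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

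J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 2005.

J. Mayo, H. Hadiji, and T. van Erven. Scale-free unconstrained online learning for curved losses. *COLT*, 2022.

F. Orabona, N. Cesa-Bianchi, and C. Gentile. Beyond logarithmic bounds in online learning. *AISTATS*, 2012.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

S. Shekhar, Z. Xu, Z. Lipton, P. Liang, and A. Ramdas. Risk-limiting financial audits via weighted sampling without replacement. arXiv:2305.06884, 2023.

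S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

H. P. Wynn. Optimum designs for finite populations sampling. In *Statistical Decision Theory and Related Topics II*, 1977.

A. Zhang, L. D. Brown, and T. T. Cai. Semi-supervised inference: General theory and estimation of means. *Annals of Statistics*, 2019.

D. Zhou, J. Xie, and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416, 2026.

## A Calibration Proofs

The event $\{T\ge t\}$ belongs to $\mathcal F_{t-1}$, and $\omega_t/n_t\le1/N$. Therefore every fixed function $\varphi:E\to[0,\infty)$ satisfies

$$\mathbb E\sum_{t\le T}\omega_t\varphi(I_t)\le\frac{\bar T}N\sum_i\varphi(i).\tag{10}$$

For a given expert, let $e_t$ and $\tilde e_t$ denote its residuals at $I_t$ after and before clipping. Then $|e_t|\le\min\{1,|\tilde e_t|\}$. Write $\Lambda=\mathbb E\sum_{t\le T}\omega_te_t^2$.

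### A.1 Capped-design experts

**Lemma 1.** *If $s>0$ and $s\ge2\sigma_*$, the expert with scale $s$ satisfies*

$$\Lambda\le\sigma_*^2\bar T+q+q\log(4+2s^2\bar T/q).$$

*Proof.* **The design.** The vectors $\phi_i$ span $\mathbb R^q$, so (2) has a maximizer with $H_0=\sum_i\nu_i\phi_i\phi_i^\top\succ0$. Put $\ell_i=\phi_i^\top H_0^{-1}\phi_i$.

The derivative of (2) in $\nu_i$ is $\ell_i-1$. Hence $\nu_i>0$ implies $\ell_i\ge1$, and $\ell_i>1$ implies that $\nu_i$ equals the cap. Since $\sum_i\nu_i\ell_i=q$,

$$\sum_i\nu_i\le q,\qquad\frac1N\sum_i(\ell_i-1)_+\le\frac{s^2}q\sum_i\nu_i\ell_i=s^2.\tag{11}$$

Write $f_i-\frac12=(y_i-\frac12)+(f_i-y_i)$. The triangle inequality in $L^2(\nu)$ and the cap give

$$\sum_i\nu_i(f_i-\tfrac12)^2\le\Big(\frac{\sqrt q}2+\frac{\sqrt q\,\sigma_*}s\Big)^2\le q.$$

Evaluating (3) at the coefficients of $f$ and using (10), we obtain

$$\mathbb E\min F_T\le q+\sigma_*^2\bar T.\tag{12}$$

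**A pathwise bound.** Let $H_t=H_{t-1}+\omega_t\phi_{I_t}\phi_{I_t}^\top$. We have $F_{t-1}(\theta)=\min F_{t-1}+\|\theta-\theta_t\|_{H_{t-1}}^2$. Adding the next loss and minimizing gives the usual ridge identity

$$\min F_t-\min F_{t-1}=\frac{\omega_t\tilde e_t^2}{1+\omega_t\phi_{I_t}^\top H_{t-1}^{-1}\phi_{I_t}}=\omega_t\tilde e_t^2\big(1-\omega_t\phi_{I_t}^\top H_t^{-1}\phi_{I_t}\big).$$

Using $\min F_0=0$, $e_t^2\le\tilde e_t^2$ and $\omega_t\le1$, we get

$$\sum_{t\le T}\omega_te_t^2\le\min F_T+\sum_{t\le T}\omega_te_t^2\,\phi_{I_t}^\top H_t^{-1}\phi_{I_t}.\tag{13}$$

Define $\widetilde H_t=H_0+\sum_{t'\le t}\omega_{t'}e_{t'}^2\phi_{I_{t'}}\phi_{I_{t'}}^\top$. Since $e_t^2\le1$, we have $\widetilde H_t\preceq H_t$. Each term of the last sum in (13) is therefore at most

$$\omega_te_t^2\,\phi_{I_t}^\top\widetilde H_t^{-1}\phi_{I_t}=1-\frac{\det\widetilde H_{t-1}}{\det\widetilde H_t}\le\log\frac{\det\widetilde H_t}{\det\widetilde H_{t-1}}.$$

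Telescoping and applying the arithmetic–geometric mean inequality to the eigenvalues of $H_0^{-1}\widetilde H_T$ bounds that sum by

$$q\log\Big(1+\frac1q\sum_{t\le T}\omega_te_t^2\ell_{I_t}\Big).$$

**Expectation.** We have $e_t^2\ell_{I_t}\le e_t^2+(\ell_{I_t}-1)_+$. Jensen's inequality and (10)–(13) now give

$$\Lambda\le\sigma_*^2\bar T+q+q\log W,\qquad W=1+\frac{\Lambda+s^2\bar T}q.$$

Put $x=s^2\bar T/q$. Since $\sigma_*^2\le s^2/4$, the last display implies

$$W\le2+\tfrac54x+\log W\le2+\tfrac54x+W/e.$$

Hence $W\le4+2x$. ∎

The proof never uses the constraint on $\beta_*$. It therefore also applies to the unconstrained least-squares fit.

### A.2 $\ell_1$ experts

Let $w_1$ be the expert's initial probability vector and let $\Delta_0=1$. At query $t$, set

$$\eta_t=B/\Delta_{t-1},\qquad w_{t,v}\propto w_{1,v}\exp\Big(-\eta_t\sum_{t'<t}c_{t',v}\Big).$$

The unclipped prediction is $\sum_vw_{t,v}\psi_v$. After observing the label, set

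$$c_{t,v}=-\omega_t\tilde e_t\psi_v(I_t),\qquad\bar c_t=-\frac1{\eta_t}\log\sum_vw_{t,v}e^{-\eta_tc_{t,v}},\qquad\Delta_t=\Delta_{t-1}+\langle w_t,c_t\rangle-\bar c_t.$$

**Lemma 2.** *For every table, some $\ell_1$ expert satisfies $\Lambda\le(\sigma_*\sqrt{\bar T}+\Gamma)^2$.*

*Proof.* Write $f=\sum_v\rho_v\psi_v$ with $\rho$ a probability vector, and choose $a_v=\lfloor\kappa\rho_v\rfloor$. Then $w_{1,v}\ge\frac12(a_v/\kappa+1/(4m))$. The ratio $\rho_v/w_{1,v}$ is at most $4$ if $\rho_v\ge1/\kappa$, and at most $8m/\kappa$ otherwise. Thus $\mathrm{KL}(\rho\|w_1)\le B$.

Let $C_t=\sum_{t'\le t}c_{t'}$ and

$$\Phi_t(\eta)=-\frac1\eta\log\sum_vw_{1,v}e^{-\eta C_{t,v}}=\min_{\rho'}\Big\{\langle\rho',C_t\rangle+\frac{\mathrm{KL}(\rho'\|w_1)}\eta\Big\}.$$

This function is nonincreasing in $\eta$. By Jensen's inequality $\Delta_t$ is nondecreasing, so $\eta_t$ is nonincreasing. Since $\bar c_t=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$, it follows that

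$$\sum_{t\le T}\bar c_t\le\Phi_T(\eta_T)\le\langle\rho,C_T\rangle+\Delta_T.$$

Consequently $\sum_{t\le T}\langle w_t-\rho,c_t\rangle\le2\Delta_T-1$.

The entries of $c_t$ have range $h_t\le(1+2R)\omega_t|\tilde e_t|$. The increment $\Delta_t-\Delta_{t-1}$ is at most $h_t$, and at most $\eta_th_t^2/8$ by Hoeffding's lemma. Hence $\Delta_t^2-\Delta_{t-1}^2\le(B/4+1)h_t^2$. With $S=\sum_{t\le T}\omega_t\tilde e_t^2$, this gives

$$2\Delta_T-1\le1+(\Gamma-1)\sqrt S.$$

Put $e_t^*=y_{I_t}-f_{I_t}$ and $S^*=\sum_{t\le T}\omega_t(e_t^*)^2$. Since $\langle w_t-\rho,c_t\rangle=\omega_t\tilde e_t(\tilde e_t-e_t^*)$, Cauchy–Schwarz gives

$$S\le\sqrt{SS^*}+1+(\Gamma-1)\sqrt S.$$

Thus $\sqrt S\le\sqrt{S^*}+\Gamma$, the case $S<1$ being trivial. Minkowski's inequality and (10) complete the proof. ∎

### A.3 Proof of Theorem 1

For $y,\omega\in[0,1]$, the map $g\mapsto\exp\{-\omega(y-g)^2/2\}$ is concave on $[0,1]$. At query $t$, the total unnormalized expert weight is therefore multiplied by at most $\exp\{-\omega_t(y_{I_t}-g_t(I_t))^2/2\}$. Comparing this total with a single weight shows that, on every path, the aggregate's cumulative loss exceeds that of an expert with prior mass $\pi$ by at most $2\log(1/\pi)$.

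By (5), $v_t\le\mathbb E[\omega_t(y_{I_t}-g_t(I_t))^2\mid\mathcal F_{t-1}]$. So every expert satisfies

$$\mathbb E\sum_{t\le T}v_t\le\Lambda+2\log(1/\pi).$$

Lemma 2 now gives the second bound in (6).

For the first bound, let $1\le x\le N$ and $u\ge\max\{\sigma_*^2,1/x\}$. Choose $j=\max\{0,\lfloor\log_2(1/(4u))\rfloor\}$. Then $4\sigma_*^2\le s_j^2\le8u$ and $j\le\log_2x\le J$. The prior cost is at most $2\log(2(j+1)(j+2))\le P(x)$. Lemma 1 gives

$$\mathbb E\sum_{t\le T}v_t\le\sigma_*^2\bar T+q\big[1+\log(4+16u\bar T/q)\big]+P(x).\tag{14}$$

Take $x=\bar T$ and $u=\max\{\sigma_*^2,q/\bar T\}$. The argument of the logarithm is at most $20(1+\sigma_*^2\bar T/q)$, and $1+\log20<4$. This proves (6). Finally, (7) follows from Lemma 1 with $s^2=4u$. ∎

### A.4 Proof of Proposition 2

For $0<w\le1/2$, take $r$ disjoint blocks of size $\lfloor wN/r\rfloor$ and use their indicators as proxies. Draw $p_1,\dots,p_r$ independently from a prior on $[0,1]$. Give block $j$ independent Bernoulli$(p_j)$ labels, and label all other items zero.

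The vector of block means is feasible because $R\ge r$. So $\sigma_*^2$ is the within-block variance. It is always at most $w/4$, and its mean tends to $w\,\mathbb E[p_1(1-p_1)]$ as $N\to\infty$.

Under this prior, the conditional expectation of $\operatorname{Var}_{U_t}(y-g_t)$ is minimized by $g_t(i)=\mathbb E[y_i\mid\mathcal F_{t-1}]$. The minimum equals

$$\frac1{n_t}\sum_{i\in U_t}\operatorname{Var}(y_i\mid\mathcal F_{t-1})-\operatorname{Var}\Big(\frac1{n_t}\sum_{i\in U_t}y_i\,\Big|\,\mathcal F_{t-1}\Big).$$

For fixed $t$, its expectation tends to $w\,\mathbb E[p_1(1-p_1)]+w(1-w/r)V_t$. Here $V_t$ is the expected posterior variance of $p_1$ after a Binomial$(t-1,w/r)$ number of observations. Since $\omega_t\to1$, the prior average of $\mathbb E\sum_{t\le n}v_t-\sigma_*^2n$ is at least

$$\frac w2\sum_{t\le n}V_t-o(1),$$

uniformly over prediction rules. We use two priors.

* Take $p_1$ uniform on $\{0,1\}$ and $w=1/2$, so that $\sigma_*=0$. For $t\le r$, block 1 is unseen with probability at least $1/2$, so $V_t\ge1/8$. The excess is at least $r/32-o(1)$.
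* If $\sigma>0$, take $p_1$ uniform on $[0,1]$ and $w=2\sigma^2$. The expected posterior variance after $j$ observations is $1/(6(j+2))$. Jensen's inequality gives $V_t\ge1/(6(2+(t-1)w/r))$. Comparing the sum with an integral, the excess is at least $\frac r{12}\log(1+\sigma^2n/r)-o(1)$.

The larger of the two bounds is at least $\frac r{44}[1+\log(1+\sigma^2n/r)]-o(1)$. Some table in the support of the corresponding prior attains at least the average. ∎

## B Proof of Theorem 2

If $d<1/N$, the second entry in (8) exceeds $N$. So assume $d\ge1/N$. Put $d'=|\mu-\tau|$ and $u=\sigma^2+d$.

**Second moments.** Apply (14) with $x=1/d$, and use $1+\log(4+16z)\le4+2\sqrt z$ for $z\ge0$. Combining this with the second bound in (6), with (5), and with $d'^2\le d'$, we get

$$\mathbb E\sum_{t\le T}D_t^2\le(\sigma^2+d')\bar T+2\sqrt{Ku\bar T}+K.\tag{15}$$

**Evidence growth.** Consider the evidence favoring the correct verdict, and fix $l$ with $\log(4/(\delta p_l))\le A$. The mixture is below $2/\delta$ at time $T-1$, and the last factor is at most $2$. Hence $\log E_{l,T}\le A$.

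For $|z|\le2\lambda_l$ we have $\log(1+z)\ge z-z^2/(2(1-2\lambda_l))$. Summing up to $T$ and taking expectations gives

$$\lambda_ld'\bar T\le A+\frac{\lambda_l^2}{2(1-2\lambda_l)}\,\mathbb E\sum_{t\le T}D_t^2.$$

Let $\xi=2^{-l}=\lambda_l/(1-2\lambda_l)$. Divide by $\lambda_l$ and substitute (15). The net coefficient of $d'\bar T$ on the left is $1-\xi/2>0$, so we may replace $d'$ by $d$. Thus

$$d\bar T\le h(\bar T),\qquad h(x)=2A+\frac A\xi+\frac\xi2W(x),\qquad W(x)=(\sqrt{ux}+\sqrt K)^2.\tag{16}$$

**The target cost.** Let $\gamma=3/\sqrt8$, and let $x_*$ be the positive solution of

$$dx=2A+\gamma\sqrt{2AW(x)}.$$

The inequality $\gamma\sqrt{2Aux}\le dx/2+\gamma^2Au/d$ gives

$$x_*\le\frac{9Au}{4d^2}+\frac{4A+3\sqrt{AK}}d\le\frac{9\sigma^2A}{4d^2}+\frac{7A+3\sqrt{AK}}d.\tag{17}$$

It suffices to show $\bar T\le x_*$, and we may assume $x_*<N$.

**Choice of fraction.** Set $\xi_*=\sqrt{2A/W(x_*)}$. Since $W(x_*)\ge dx_*\ge2A$, we have $\xi_*\le1$. The equation for $x_*$ gives $\xi_*\ge2A/(dx_*)\ge1/N$. Hence some $\xi=2^{-l}$ with $0\le l\le J$ is within a factor $\sqrt2$ of $\xi_*$.

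By (17), $A\ge1$ and $K\ge4$, we have $dx_*/A\le7\sqrt K/d$. Thus $\xi_*\ge d/(4\sqrt K)$ and $l+2\le5+\log_2(\sqrt K/d)$. Since $1/p_l\le(l+2)^2$, this index satisfies the condition imposed before (16).

For this fraction,

$$h(x_*)=2A+\tfrac12\Big(\frac{\xi_*}\xi+\frac\xi{\xi_*}\Big)\sqrt{2AW(x_*)}\le dx_*.$$

The ratio $h(x)/x$ is strictly decreasing. Therefore (16) forces $\bar T\le x_*$.

**Tuned version.** If $4q\le K_1$, use the single expert in (7) with $u=\sigma^2+d$. Otherwise use the aggregate. In both cases (15) holds with $K=\min\{4q,K_1\}$. Compute $\xi_*$ with $A=\log(4/\delta)$, and put all evidence weight on the index $l\in\{0,\dots,J\}$ nearest to $\log_2(1/\xi_*)$. The same argument applies, now with $p_l=1$. Proposition 1 is unaffected. ∎

## C Proof of Theorem 3

### C.1 Upper bound

The tuned version of Theorem 2 has $A\lesssim L$ and $K\lesssim k$. This gives the third entry of (9), and $T\le N$ gives the first.

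For the second entry, use a constant predictor. Then

$$\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le\mu(1-\mu)+d'^2\le\tau(1-\tau)+d'.$$

So (15) holds with $\sigma^2$ replaced by $\tau(1-\tau)$ and with $K=4$. The tuned argument of Appendix B, together with $d\le\tau_0$, gives $\bar T\lesssim\tau_0L/d^2$.

### C.2 A testing lemma

Fix a $\delta$-correct procedure, and let $\mathcal C=\sup_{\mathcal P}\mathbb E[T]$.

A *block experiment* consists of a fixed proxy table, $n$ disjoint blocks of size $h\le Nd$, and fixed labels on all other items. Put $b=\lceil2Nd/h\rceil$, so that $2Nd\le bh\le3Nd$.

Under $\mathbb P$, a uniformly random set of $M$ blocks is labeled one and the other blocks are labeled zero. Under $\mathbb Q$, the set has $M-b$ blocks. We require $b\le n/8$. We also require that every table under $\mathbb P$ belongs to $\mathcal P$ and has exactly $\lceil N(\tau+d)\rceil$ ones. Since $Nd\ge1$, every table under $\mathbb Q$ has $\mu\le\tau$.

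**Lemma 3.** *In a block experiment,*

$$\mathcal C\gtrsim\min\Big\{\frac Nh,\frac Ld\Big\}\quad\text{if }M=n,\qquad\mathcal C\gtrsim\min\Big\{\frac Nh,\frac{nh}N\cdot\frac L{d^2}\Big\}\quad\text{if }M=\frac n2.$$

*Proof.* Put $x=64\,\mathcal Cnh/N$. If $x>n/8$, then $\mathcal C>N/(512h)$ and we are done. Assume $x\le n/8$.

Let $X$ count the blocks met in the first $\min\{N,\lfloor8\mathcal C\rfloor\}$ positions of the query order. Then $\mathbb E X\le x/8$. Let $\mathcal A$ be the event that $X\le x$, that $T\le8\mathcal C$, and that the verdict is $1$. Markov's inequality and correctness give $\mathbb P(\mathcal A)\ge5/8$ and $\mathbb Q(\mathcal A)\le\delta$.

List the block labels in order of first appearance. Under either law, this list is a sequence of draws without replacement from an urn, independent of the query order. The event $\mathcal A$ is determined by the query order, the procedure's own randomness, and the first $\lfloor x\rfloor$ draws. By data processing, the divergence between the two laws of these draws satisfies

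$$\mathrm{KL}\ge\tfrac58L-\log2\ge L/4,$$

where we used $L\ge3\log2$.

If $M=n$, each draw contributes at most $-\log(1-8b/(7n))\le2b/n$ to the divergence. Thus $2xb/n\ge L/4$, which gives $\mathcal C\gtrsim LN/(bh)\gtrsim L/d$.

If $M=n/2$, the urn under $\mathbb Q$ retains at least $n/4$ ones and $3n/8$ zeros during these draws. The conditional divergence of each draw is at most its $\chi^2$ divergence, which is at most

$$\frac{b^2}{(n/4)(3n/8)}\le\frac{11b^2}{n^2}.$$

Thus $11xb^2/n^2\ge L/4$, which gives $\mathcal C\gtrsim LNnh/(bh)^2\gtrsim nhL/(Nd^2)$. ∎

We apply the second case in the following form. Suppose that $96d\le w\le\tau_0$ and that $h$ is an integer with $1\le h\le Nd$. Let $n$ be the largest even integer with $nh\le wN/2$. Then $nh\ge wN/4\ge8bh$.

The required number of ones outside the blocks is $\lceil N(\tau+d)\rceil-nh/2$. It lies in $[0,N-nh]$, because $nh\le\tau_0N/2$ and $1/N\le d\le\tau_0/24$. Therefore

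$$\mathcal C\gtrsim\min\{N/h,\ wL/d^2\},\tag{18}$$

provided that one proxy table places all labelings under $\mathbb P$ in $\mathcal P$.

### C.3 Proxies that represent every block labeling

The next construction is a form of the known cube inclusions for random sign polytopes (Litvak et al., 2005). We give a direct proof.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. For every partition of $E$ into at most $c_0k$ cells, some table of $m$ proxies with rank at most $r$ has $\sigma_*=0$ for every labeling that is constant on cells.*

*Proof.* By taking $c_0\le1/200$, we may assume $m\ge200$. We construct at most $m$ sign vectors $\zeta_j\in\{\pm1\}^p$, with $p\gtrsim k$, such that

$$\max_j\langle\zeta_j,a\rangle\ge\|a\|_1/R\qquad\text{for all }a\in\mathbb R^p.\tag{19}$$

If $R<2$, take all sign vectors in dimension $p=\lfloor\log_2m\rfloor$.

If $R\ge2$, put

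$$p_1=\lfloor\min\{R^2/4,\ m/200\}\rfloor,\qquad p_2=\lfloor\log_2(m/(100p_1))\rfloor,\qquad p=p_1p_2.$$

Then $p\gtrsim\min\{R^2,m\}\log(2+m/R^2)\gtrsim k$.

Draw $100p_1$ independent uniform sign vectors $\chi\in\{\pm1\}^{p_1}$. Khinchin's inequality gives $\mathbb E|\langle\chi,a\rangle|\ge\|a\|_2/\sqrt2$ (Szarek, 1976). By symmetrization and contraction, the expected supremum over unit vectors $a$ of this mean minus its sample average is at most $2\sqrt{p_1/(100p_1)}=1/5$. Hence some realization satisfies

$$\operatorname{avg}_\chi|\langle\chi,a\rangle|\ge\frac{\|a\|_2}2\ge\frac{\|a\|_1}{2\sqrt{p_1}}\ge\frac{\|a\|_1}R\qquad\text{for all }a\in\mathbb R^{p_1}.$$

Use the vectors $(\varepsilon_1\chi,\dots,\varepsilon_{p_2}\chi)$, with $\chi$ in this realization and $\varepsilon\in\{\pm1\}^{p_2}$. There are at most $m$ of them. For $a=(a_1,\dots,a_{p_2})$, their largest inner product with $a$ is $\max_\chi\sum_i|\langle\chi,a_i\rangle|$. Bounding the maximum below by the average proves (19).

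By separation, (19) implies $[-1,1]^p\subseteq R\operatorname{conv}\{\zeta_j\}$. Assign a distinct coordinate to each cell, and let proxy $j$ take the corresponding entry of $(1+\zeta_j)/2$ on that cell. Set any unused proxies to zero.

For a cell-constant labeling, we can write $2y-1=\sum_j\beta_j\zeta_j$ on the assigned coordinates, with $\|\beta\|_1\le R$. Then $y_i-\beta^\top z_i$ is constant. The rank is at most the number of cells, which is at most $r$. ∎

### C.4 Three families of tables

**Verifying a perfect proxy.** Take $h=1$ and $M=n=\lceil N(\tau+d)\rceil$, with all other labels zero. Let the only nonzero proxy be the indicator of the blocks. Under $\mathbb P$ we have $\sigma_*=0$. Also $b\le3Nd\le n/8$. Lemma 3 gives

$$\mathcal C\gtrsim\min\{N,L/d\}.\tag{20}$$

**Residual variance.** Let $w=\min\{\sigma^2,\tau_0\}$. Suppose first that $w\ge96d$, and apply (18) with $h=1$. Let the only nonzero proxy equal $1/2$ on the blocks and equal the fixed label elsewhere. Its mean squared error is $nh/(4N)\le\sigma^2$. Thus

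$$\mathcal C\gtrsim\min\{N,\ \tau_0L/d^2,\ \sigma^2L/d^2\}.\tag{21}$$

If $w<96d$, then (21) follows from (20).

**Learning the combination.** We claim that

$$\mathcal C\gtrsim\min\{N,\ \tau_0L/d^2,\ \sqrt{kL}/d\}.\tag{22}$$

Let $k_0=\lfloor c_0k\rfloor-2$. If $k_0<1$, then $k$ is bounded by an absolute constant and (20) suffices. Otherwise $k_0\asymp k$. Put

$$Z=\min\{N,\ \tau_0L/d^2,\ \sqrt{k_0L}/d\}.$$

If $Z<96L/d$, then (20) again suffices. Otherwise take $w=Zd^2/L$ and $h=\lfloor N/Z\rfloor$. These satisfy $96d\le w\le\tau_0$ and $1\le h\le Nd$. Since $h\ge N/(2Z)$, the number of blocks obeys

$$n\le\frac{wN}{2h}\le wZ=\frac{Z^2d^2}L\le k_0.$$

The blocks, the fixed ones and the fixed zeros form at most $k_0+2\le c_0k$ cells. Lemma 4 supplies a proxy table with $\sigma_*=0$ for every labeling involved. Then (18) gives $\mathcal C\gtrsim Z$, which proves (22).

The largest of the right-hand sides in (20)–(22) is at least one third of the minimum in (9). The procedure was arbitrary, so the lower bound follows. ∎
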